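# Stable Blind Sampling of Analog Signals with Arbitrary Sparse Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind sub-Nyquist samplers are usually designed for a given number of bands of a given width. This paper treats real, finite-energy signals of known Nyquist rate $f_{\rm NYQ}$ whose spectrum occupies an arbitrary unknown set of measure at most $\Omega$. No periodic sub-Nyquist sampler determines all such signals. We analyze a bank of random mixers and integrators whose integration time and number of channels grow like $\log^3|t|$. At every rate above $2\Omega$, with high probability, one realization is stable on the entire class, with a constant that depends only on the normalized rate and occupancy. At a rate of order $\Omega\log(f_{\rm NYQ}/\Omega)$ it is a restricted isometry on the class, and minimizing the $L^1$ norm of the spectrum recovers every signal in the class. No linear sampler is stable below $2\Omega$, and the logarithmic factor is necessary for a bounded condition number. Near the rate $2\Omega$ our stability constant is very small, and we give no efficient decoder.

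## I. Introduction

Radio transmissions tend to fill a small part of a wide frequency range. When the occupied set is known, stable sampling requires a rate at least equal to its measure $\Omega$ [1]. When it is unknown, the rate must be at least $2\Omega$ [2]. Neither bound refers to the shape of the set.

The known blind systems do depend on the shape. Mishali, Eldar and Tropp [3] assume $2N$ bands of width $B$. They sample with periodic mixers and lowpass filters, a design later called the modulated wideband converter [4]. Their stability analysis cuts the spectrum into finitely many slices and applies the restricted isometry property (RIP) of a finite matrix. They leave open the best trade-off among rate, blindness and implementation. At the fully blind end of this trade-off lies a basic question. Does compressive sampling [5] hold for analog signals with Lebesgue measure in the role of sparsity, without a grid, a band count or a band width?

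For pointwise sampling the answer is negative. Olevskii and Ulanovskii [6] showed that a separated sub-Nyquist set cannot sample stably on all spectra of small measure, although universal uniqueness sets exist (see also [7]). Lim and Franceschetti [8] studied completely blind sensing on an observation window of growing length and found the factor two in that asymptotic setting. RIP bounds for the random demodulator [9] and for block-diagonal matrices [10] lose powers of the logarithm of the record length, so they give no finite rate on the whole time axis. The closest infinite-dimensional result we know is Krivine's version [11] of Kashin's theorem [12], which splits $L^2$ into two subspaces on which the $L^1$ and $L^2$ norms are equivalent.

In this paper, we answer the question affirmatively. Our system mixes the input with random waveforms and integrates over frames that lengthen slowly. Let $R<f_{\rm NYQ}$ be its rate. If the first frames are long enough, each of the following holds with high probability, simultaneously for all signals with occupancy at most $\Omega$.

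1. If $R>2\Omega$, the samples determine the signal with a uniform stability constant (Theorem 3).
2. If $R>\delta^{-2}\Omega\big(1+\sqrt{\log(f_{\rm NYQ}/\Omega)}\big)^2$, the system preserves norms within a factor $1\pm\delta$ (Theorem 1).
3. If $R\ge64\,\Omega\log(16f_{\rm NYQ}/R)$, minimizing the $L^1$ norm of the spectrum recovers the signal, robustly to noise and model mismatch (Theorem 2).

The first rate is optimal among linear samplers. For fixed $\delta<1$, so is the order of the second (Theorem 4).

Section II states the problem and explains why the frames must grow. Section III describes the system and proves the RIP and the recovery guarantee. Section IV treats the minimal rate and the lower bounds. Section V shows that two-level waveforms suffice.

## II. Formulation and Background

### A. Design Goals

We choose the time unit so that $f_{\rm NYQ}=1$. A real finite-energy signal bandlimited to $\mathcal F=[-\frac12,\frac12]$ is identified with its Nyquist sequence $x\in\ell^2(\mathbb Z)$. Its Fourier transform is $X(\theta)=\sum_nx[n]e^{-2\pi in\theta}$, and capital letters denote transforms in the same way for other sequences. We write $\|x\|=\|X\|_2$, and $|E|$ is the measure of $E\subseteq\mathcal F$. The signal model is
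$$\mathcal M_\omega=\{x:\ |\{\theta\in\mathcal F: X(\theta)\ne0\}|\le\omega\}.$$
The multiband model of [3] is contained in $\mathcal M_{2NB}$.

A *sampler* is a bounded linear map $A:\ell^2\to\ell^2$. It has *rate at most $r$* if, for every $\varepsilon>0$ and arbitrarily large $n$, its restriction to sequences supported on $[-n,n]$ is within $\varepsilon$, in operator norm, of a map of rank at most $2n(r+\varepsilon)$. This holds in particular if only $2n(r+o(1))$ outputs depend on that window. The tolerance accommodates filters with infinite response.

We seek a sampler of low rate such that
$$\beta\|x\|\le\|Ax\|\le\kappa\beta\|x\|\qquad\text{for all }x\in\mathcal M_\omega, \tag{1}$$
with $\beta>0$. Differences of signals in $\mathcal M_\Omega$ lie in $\mathcal M_{2\Omega}$, so stable blind recovery corresponds to $\omega=2\Omega$.

### B. Limitations of Periodic and Fixed-Frame Sampling

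Suppose a sampler repeats every $q$ Nyquist intervals and produces fewer than $q$ samples per period, as in [2], [3]. Its kernel is nontrivial and invariant under shifts by $q$. The kernel is therefore invariant under multiplication of $X$ by the indicator of any symmetric $1/q$-periodic set. Hence it contains a nonzero member of $\mathcal M_\omega$ for every $\omega>0$.

Dropping periodicity is not enough. Suppose a sub-Nyquist sampler acts separately on frames of bounded length. Then the frames with a nontrivial kernel have positive upper density. By compactness, so do the frames that have a unit null vector within $\varepsilon$ of a translate of one fixed vector. By Szemerédi's theorem, their positions contain arbitrarily long arithmetic progressions. The sum of the translates along such a progression is almost annihilated, and almost all of its energy lies on a set of measure $\omega$. Thus (1) fails. This argument is in the spirit of [6].

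### C. Gaussian Tools

We use three standard facts [13], [14]. Let $G$ be an $m\times n$ standard Gaussian matrix.

First, a $\sigma$-Lipschitz function of independent standard Gaussians exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$. Second, $\mathbb E\|G\|\le\sqrt m+\sqrt n$.

Third, let $g\in\mathbb R^n$ and $h\in\mathbb R^m$ be independent standard Gaussian vectors. For a bounded family $(u_t,\psi_t)\in\mathbb R^n\times\mathbb R$ and $s=\pm1$,
$$\mathbb E\sup_t\big[\psi_t+s\|Gu_t\|\big]\le\mathbb E\sup_t\big[\psi_t+s\|h\|\|u_t\|+\langle g,u_t\rangle\big]. \tag{2}$$
This is the comparison of Slepian ($s=1$) and Gordon ($s=-1$) between $y^TGu_t+z\|u_t\|$ and $\|u_t\|h^Ty+g^Tu_t$, where $y$ is a unit vector. The auxiliary Gaussian $z$ is removed by Jensen's inequality.

## III. Sampling with Growing Frames

### A. Description

Partition $\mathbb Z$ into intervals $I_1,I_2,\dots$, placed alternately to the right and left of the origin. These *frames* have lengths
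$$L_b=\lceil L\log^3(b+2)\rceil ,$$
where $L\ge2$ is a design parameter. Let $x_b$ be the restriction of $x$ to $I_b$. Given $0<r<1$, put $m_b=\lceil rL_b\rceil$ and define
$$Ax=(A_bx_b)_{b\ge1},\qquad A_b=m_b^{-1/2}G_b, \tag{3}$$
with independent $m_b\times L_b$ standard Gaussian matrices $G_b$. The frame at time $t$ has length $O(L\log^3|t|)$, and $A$ has rate $r$.

The system takes no Nyquist-rate samples. Pass $x(t)$ through a fixed equalizer with response $\pi\theta/\sin\pi\theta$ on $\mathcal F$. Its output $\tilde x$ satisfies $\int_{n-1/2}^{n+1/2}\tilde x=x[n]$. During frame $b$, channel $i$ multiplies $\tilde x$ by the piecewise constant waveform given by row $i$ of $G_b$. It integrates the product and outputs one sample.

Below, *with high probability* means with probability tending to one as $L\to\infty$, the other parameters being fixed. We write $\epsilon_L$ for quantities that tend to zero and depend only on $L$ and the rate.

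For a finite nonempty set $J$ of frames, let $N_J$ be its total length. Since $\sum_be^{-aL_b}\to0$ for every $a>0$,
$$\sum_Je^{-N_J}=\prod_b(1+e^{-L_b})-1\longrightarrow0. \tag{4}$$
For the same reason, $\|A\|\le3/\sqrt r$ with high probability.

We call $\|x_b\|^2/L_b$ the *power* of $x$ in frame $b$. Its supremum over $b$ is denoted by $\operatorname{pw}(x)$.

### B. Analysis

The analysis reduces $A$ to a single noise burst per frame. Let $g_b$ be independent standard Gaussian vectors supported on $I_b$. For real $c\in\ell^2$ put
$$f_c=\sum_bc_b\,g_b/\sqrt{L_b}.$$
For a fixed unit vector $c$, the values of $F_c$ are nearly standard complex Gaussians. The first lemma shows that choosing $c$ after seeing the noise cannot make $F_c$ appreciably more concentrated. It is related to the finite-dimensional uniform approximation theorem of Cherapanamjeri and Nelson [15].

**Lemma 1.** For every measurable $\tau:\mathcal F\to[0,\infty]$,
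$$\mathbb E\sup_{\|c\|\le1}\big\|(|F_c|-\tau)_+\big\|_2\le\Big(\int_{\mathcal F}e^{-\tau^2}\Big)^{1/2}+\epsilon_L .$$

**Proof.** *A weighted net.* Let $\mathcal C$ be the set of finitely supported $c$ in the unit ball with $c_b\in\mathbb Z/(bL)$ for all $b$. Rounding toward zero and truncating shows that $\mathcal C$ is a $2/L$-net. The map $c\mapsto f_c$ has norm $\sup_b\|g_b\|/\sqrt{L_b}$, whose mean is bounded. It therefore suffices to treat $c\in\mathcal C$.

Set $\lambda_b=3\log(L(b+2))$ and $\lambda(c)=\sum_{c_b\ne0}\lambda_b$. The entry $c_b$ has at most $2bL$ nonzero values, so
$$\sum_{c\in\mathcal C\setminus\{0\}}e^{-\lambda(c)}\le\prod_b\big(1+2bLe^{-\lambda_b}\big)-1\le1. \tag{5}$$

*Completing the variance.* Regard $F_c(\theta)$ as a Gaussian vector in $\mathbb R^2$ with covariance $\Sigma_c(\theta)$. We have
$$\Big|L_b^{-1}\sum_{n\in I_b}e^{-4\pi in\theta}\Big|\le d(\theta):=\min\{1,(L|\sin2\pi\theta|)^{-1}\},$$
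and hence $\Sigma_c(\theta)\preceq\frac12(1+d(\theta))I$. Define $\Psi(c)\ge0$ by
$$\Psi(c)^2=\int_{\mathcal F}\mathbb E_\xi\big(|F_c(\theta)+\xi|-\tau(\theta)\big)_+^2\,d\theta,\qquad \xi\sim N\big(0,\tfrac12(1+d(\theta))I-\Sigma_c(\theta)\big).$$
By Jensen's inequality, $\Psi(c)$ dominates the norm in the lemma. A standard complex Gaussian $\zeta$ satisfies $\mathbb E(|\zeta|-\tau)_+^2\le\mathbb E(|\zeta|^2-\tau^2)_+=e^{-\tau^2}$. Thus $\Psi(0)\le(\int e^{-\tau^2})^{1/2}+\|d\|_2$, and $\|d\|_2\to0$.

Let $c=c'+c''$ with disjoint supports, and condition on the $g_b$ with $c'_b\neq0$. By construction, the conditional mean of $\Psi(c)^2$ is $\Psi(c')^2$. Moreover, $\Psi(c)$ is Lipschitz in the remaining Gaussians with constant $\sigma(c'')=\max_b|c''_b|/\sqrt{L_b}$. Therefore
$$\Psi(c)-\Psi(c')\le t\,\sigma(c'')\sqrt{\lambda(c)} \tag{6}$$
fails with probability at most $e^{-t^2\lambda(c)/2}$.

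Each $c$ has at most $e^{\lambda(c)}$ splittings. Let $t_*$ be the least $t\ge3$ for which (6) holds for all $c\in\mathcal C$ and all splittings. By (5), $\mathbb P(t_*>t)\le e^{2-t^2/2}$ for $t\ge3$, so $\mathbb Et_*\le4$.

*Telescoping.* Fix $c\in\mathcal C$. For $k\ge0$, let $c^{(k)}$ keep the entries with $2^{-k-1}<|c_b|/\sqrt{\lambda_b}\le2^{-k}$. Put $\Lambda_k=\lambda(c^{(0)}+\dots+c^{(k)})$. Since $\lambda(c^{(k)})\le4^{k+1}\|c^{(k)}\|^2$, we get $\sum_k4^{-k}\Lambda_k\le16/3$.

An entry of $c^{(k)}$ satisfies $2^k\le bL\sqrt{\lambda_b}\le2^{\lambda_b-1}$, so $\lambda_b\ge k+1$. Also $L_b\ge L\lambda_b^3/q^3$, where $q=3(1+\log L)$. Consequently
$$\sigma(c^{(k)})\le\frac{2^{-k}}{k+1}\sqrt{q^3/L}.$$
Add the pieces $c^{(k)}$ one at a time, apply (6), and use the Cauchy–Schwarz inequality:
$$\Psi(c)-\Psi(0)\le t_*\sqrt{q^3/L}\,\sum_k\frac{2^{-k}\sqrt{\Lambda_k}}{k+1}\le3t_*\sqrt{q^3/L}.$$
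The right side does not depend on $c$, and its mean tends to zero. ∎

The second lemma transfers bounds on $f_c$ to the sampler. Blockwise forms of Gordon's comparison also appear in [16].

**Lemma 2.** Let $A$ have the form (3) with any $m_b\ge rL_b$. Let $T$ be a subset of the unit ball, let $\psi$ be bounded and continuous on $T$, and let $s=\pm1$. Then $Z=\sup_{x\in T}[s(\|Ax\|-\|x\|)-\psi(x)]$ satisfies
$$\mathbb EZ\le\mathbb E\sup_{x\in T,\,\|c\|\le1}\big[r^{-1/2}\langle f_c,x\rangle-\psi(x)\big]+\epsilon_L,$$
$$\mathbb P(Z>\mathbb EZ+t)\le\exp\Big(-\frac{rt^2}{2\sup_{x\in T}\operatorname{pw}(x)}\Big).$$

**Proof.** By monotone and dominated convergence, we may assume that $T$ is finite and involves finitely many frames. The tail bound holds because $\|Ax\|$ is Lipschitz in the Gaussians with constant $\sqrt{\operatorname{pw}(x)/r}$.

For the mean, observe that
$$s(\|Ax\|-\|x\|)\le\sup_{c\ge0,\,\|c\|\le1}\sum_bs\,c_b\big(\|A_bx_b\|-\|x_b\|\big).$$
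Indeed, take $c_b$ proportional to $\|A_bx_b\|$ if $s=1$, and to $\|x_b\|$ if $s=-1$.

Apply (2) to one frame at a time, with index $(x,c)$ and $u=c_bx_b/\sqrt{m_b}$, conditioning on the other frames. The sum is replaced by
$$\sum_bs\,c_b\|x_b\|\Big(\frac{\|h_b\|}{\sqrt{m_b}}-1\Big)+\sum_b\frac{c_b\langle g_b,x_b\rangle}{\sqrt{m_b}},$$
with standard Gaussian $h_b\in\mathbb R^{m_b}$. The first term is at most $\sup_b\big|\|h_b\|/\sqrt{m_b}-1\big|$, whose mean tends to zero by concentration and a union bound. The second equals $r^{-1/2}\langle f_{\tilde c},x\rangle$, where $\tilde c_b=c_b\sqrt{rL_b/m_b}$ and $\|\tilde c\|\le1$. ∎

### C. Parameter Selection and Stable Recovery

**Theorem 1 (Restricted isometry).** Fix $0<r<1$, $\tau\ge0$ and $\varepsilon>0$. With high probability, the sampler (3) satisfies
$$\big|\|Ax\|-\|x\|\big|\le\frac{\tau\|X\|_1+e^{-\tau^2/2}\|x\|}{\sqrt r}+\varepsilon\|x\|\qquad\text{for all }x\in\ell^2. \tag{7}$$
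In particular, if $r>\delta^{-2}\omega\big(1+\sqrt{\log(1/\omega)}\big)^2$, then with high probability
$$(1-\delta)\|x\|\le\|Ax\|\le(1+\delta)\|x\|\qquad\text{for all }x\in\mathcal M_\omega .$$

**Proof.** For a unit vector $x$,
$$\langle f_c,x\rangle\le\int|F_c||X|\le\tau\|X\|_1+\|(|F_c|-\tau)_+\|_2 .$$
Apply Lemma 2 to the unit sphere, with both signs and $\psi(x)=\tau\|X\|_1/\sqrt r$. Since $\operatorname{pw}(x)\le1/L$, Lemma 1 gives (7). On $\mathcal M_\omega$ we have $\|X\|_1\le\sqrt\omega\|x\|$, and we take $\tau^2=\log(1/\omega)$. ∎

Inequality (7) holds for all signals, so it also controls convex recovery. Let
$$\sigma_\omega(x)=\inf_{|S|\le\omega}\int_{\mathcal F\setminus S}|X| .$$

**Theorem 2 (Convex recovery).** Suppose $64\,\omega\log(16/r)\le r<1$. With high probability, the following holds for every $x\in\ell^2$, every $\eta\ge0$ and every $y$ with $\|y-Ax\|\le\eta$. The program
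$$\min_{z\in\ell^2}\|Z\|_1\quad\text{subject to}\quad\|Az-y\|\le\eta$$
has a solution, and every solution $\hat x$ satisfies
$$\|\hat x-x\|\le8\eta+\sigma_\omega(x)/\sqrt\omega .$$
In particular, noiseless recovery is exact on $\mathcal M_\omega$.

**Proof.** Taking $\tau^2=\log(16/r)$ and $\varepsilon=1/4$ in (7) gives
$$\|u\|\le2\|Au\|+\frac{\|U\|_1}{4\sqrt\omega}\qquad\text{for all }u\in\ell^2. \tag{8}$$
The feasible points with $\|Z\|_1\le\|X\|_1$ thus form a bounded, closed, convex set. A minimizer exists by weak compactness.

Let $u=\hat x-x$ and $|S|\le\omega$. Minimality gives $\int_{S^c}|U|\le\int_S|U|+2\int_{S^c}|X|$. Hence $\|U\|_1\le2\sqrt\omega\|u\|+2\sigma_\omega(x)$. Substitute this and $\|Au\|\le2\eta$ in (8). ∎

## IV. Sampling at the Minimal Rate

In finite dimensions, stability just above the minimal rate follows from a union bound over supports. Here the supports are arbitrary measurable sets, and a signal may spread its energy over unboundedly many power levels. We use a counting argument for the strong frames and the Gaussian comparison for the weak ones.

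### A. Counting Nearly Sparse Signals

For an integer vector $v$, put $\ell(v)=\sum_n\log(1+|v[n]|)$. Call $v\in\mathbb Z^\Lambda$, where $\Lambda\subset\mathbb Z$ has $N$ elements, *nearly sparse* if $\|v-z\|\le2\sqrt N$ for some $z\in\mathcal M_\omega$. The constant in the next lemma does not depend on the arithmetic structure of $\Lambda$.

**Lemma 3.** Let $\omega<\omega'<1$. There is $C=C(\omega,\omega')$ such that, for every such $\Lambda$ and every $s>0$, at most $e^{\omega's+CN}$ nearly sparse vectors have $\ell(v)\le s$.

**Proof.** For such a $v$ there is a set $E$ with $|E|\ge1-\omega$ and $\int_E|V|^2\le4N$. Let $\Gamma$ be the Gram matrix of the exponentials $e^{-2\pi in\theta}$, $n\in\Lambda$, in $L^2(E)$. Since $0\preceq\Gamma\preceq I$, there is a determinantal random set $Y\subseteq\Lambda$ with $\mathbb P(B\subseteq Y)=\det\Gamma_B$ for all $B$ [17].

Each point lies outside $Y$ with probability at most $\omega$. Fix $\omega_1\in(\omega,\omega')$. By Markov's inequality, $\ell(v|_{\Lambda\setminus Y})\le\omega_1s$ with probability at least $1-\omega/\omega_1$. Hence some $B\subseteq\Lambda$ satisfies
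$$\ell(v|_{\Lambda\setminus B})\le\omega_1s,\qquad\det\Gamma_B\ge\mathbb P(Y=B)\ge(1-\omega/\omega_1)2^{-N}. \tag{9}$$
The number of possible pairs $(B,v|_{\Lambda\setminus B})$ is at most
$$2^Ne^{\omega's}\Big(\sum_{j\in\mathbb Z}(1+|j|)^{-\omega'/\omega_1}\Big)^N .$$
It remains to show that each pair has $e^{O(N)}$ completions $v|_B$, even though $E$ may vary with the completion.

Fix a pair, and assume that $B$ has $k\ge1$ elements. Let $V_0$ be the transform of $v|_{\Lambda\setminus B}$. For $u\in\mathbb C^B$ put $w_u=1+|U+V_0|^2/N$ and
$$\mathcal Z(u)=\int_{\mathcal F^k}\Delta(\boldsymbol\theta)\prod_{j=1}^kw_u(\theta_j)^{-2}\,d\boldsymbol\theta,\qquad\Delta(\boldsymbol\theta)=\big|\det(e^{-2\pi in\theta_j})_{j\le k,\,n\in B}\big|^2 .$$
The real Jacobian of $u\mapsto(U(\theta_j))_j$ is $\Delta(\boldsymbol\theta)$. Therefore
$$\int_{\mathbb C^B}\mathcal Z(u)\,du\le\Big(\int_{\mathbb C}(1+|z|^2/N)^{-2}dz\Big)^k=(\pi N)^k .$$

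Now let $u$ lie in the unit cube of $\mathbb C^B$ centered at a completion, and let $E$ be the set belonging to that completion. Then $\int_Ew_u\le10$. Andréief's identity, Hölder's inequality and Hadamard's bound $\Delta\le k^k$ give
$$k!\det\Gamma_B=\int_{E^k}\Delta\le\mathcal Z(u)^{1/3}\big(k^k10^k\big)^{2/3}.$$
By (9), $\mathcal Z(u)\ge k^ke^{-O(N)}$. The cubes have volume one and disjoint interiors, so there are at most $(\pi N/k)^ke^{O(N)}=e^{O(N)}$ of them. ∎

### B. Stability

**Theorem 3 (Minimal rate).** For $0<\omega<r<1$ there is $\beta=\beta(\omega,r)>0$ such that, with high probability, the sampler (3) satisfies
$$\beta\|x\|\le\|Ax\|\le3r^{-1/2}\|x\|\qquad\text{for all }x\in\mathcal M_\omega .$$

The proof first shows that the strong frames of a nearly annihilated signal have a short description, which almost determines its spectral support. Given this description, most of the channels confine the signal to a short list. The remaining channels reject the list. Checking a list with independent randomness is a familiar device in coding theory [18].

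**Proof.** Put $r'=(\omega+r)/2$ and $r''=(r-r')/2$. Split each $G_b$ into its first $\lceil r'L_b\rceil$ rows and the rest, which number at least $r''L_b$ for large $L$. This defines independent samplers $A'$ and $A''$ of the form (3).

Let $K=3/\sqrt{r''}$. We always have $\|A'x\|,\|A''x\|\le K\|Ax\|$. With high probability, $A$, $A'$ and $A''$ have norm at most $K$.

The constants $C_i$ below depend only on $\omega$ and $r$. We also use two small parameters: $\alpha\le1/2$, which is fixed in Step 4, and $\gamma$, which is chosen after $\alpha$.

*Step 1: Short descriptions.* Let $J$ be a finite nonempty set of frames and $N=N_J$. For an integer vector $v$ supported on these frames, put
$$H(v)=\sum_{b\in J}\frac{L_b}2\log\Big(1+\frac{\|v_b\|^2}{L_b}\Big).$$
Concavity gives $\ell(v)\le H(v)+N$. Since $rL_b\le m_b\le L_b$,
$$\mathbb Ee^{-\|Av\|^2/2}=\prod_{b\in J}\big(1+\|v_b\|^2/m_b\big)^{-m_b/2}\le e^{-rH(v)} .$$

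Consider the nearly sparse $v$ with $iN\le H(v)<(i+1)N$. By Lemma 3 there are at most $e^{r'(i+2)N+CN}$ of them. Each satisfies $\|Av\|\le K\sqrt N$ with probability at most $e^{K^2N/2-riN}$. Because $r'<r$, the sum over $i\ge C_1$ is at most $e^{-N}$ for a large integer $C_1$.

Call $(J,v)$ a *sketch* if $v$ is nearly sparse and $H(v)<C_1N_J$. Each $J$ has at most $e^{C_2N_J}$ sketches. By (4), with high probability,
$$\text{every }(J,v)\text{ with }v\text{ nearly sparse and }\|Av\|\le K\sqrt{N_J}\text{ is a sketch.} \tag{10}$$

*Step 2: The structure of a violating signal.* Suppose $x\in\mathcal M_\omega$, $\|x\|=1$ and $\|Ax\|\le\beta$. List the frames where $x$ is nonzero in order of decreasing power $p_1\ge p_2\ge\cdots$. Let $J_k$ consist of the first $k$ frames, with total length $N_k$, and let $x^k$ be the restriction of $x$ to them. Put
$$e_k^2=\|x-x^k\|^2+\beta^2 .$$
Then $e_0\ge1$, and $e_k$ decreases to $\beta$.

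For $k\ge1$, round $\sqrt{N_k}\,x^k/e_k$ to an integer vector $v^k$. Then $\|v^k-\sqrt{N_k}\,x/e_k\|\le2\sqrt{N_k}$. Since $\|Ax^k\|\le\|Ax\|\le e_k$, also $\|Av^k\|\le K\sqrt{N_k}$. By (10), $(J_k,v^k)$ is a sketch.

Every $b\in J_k$ has $\|v^k_b\|/\sqrt{L_b}\ge\sqrt{p_kN_k}/e_k-\frac12$. The bound $H(v^k)<C_1N_k$ therefore forces
$$p_k\le C_3e_k^2/N_k. \tag{11}$$
It follows that $e_{k-1}^2\le e_k^2\big(1+C_3(1-N_{k-1}/N_k)\big)$. With $C_4=\sqrt{1+C_3}$ and $\nu=2/C_3$, we obtain
$$e_{k-1}\le C_4e_k,\qquad N_k/N_j\ge(e_j/e_k)^\nu\quad(1\le j\le k), \tag{12}$$
where the second inequality uses $1-1/z\le\log z$.

Next we find an amplitude range that $X$ rarely visits. Set
$$q=\lceil1/\gamma\rceil,\qquad\rho=\gamma^{3/2}/(2C_4),\qquad\beta=\gamma\rho^q/C_4 .$$
By (12), for each $i=1,\dots,q$ some $e_j$ with $j\geq1$ lies in $[\rho^i/C_4,\rho^i]$. The corresponding $q$ intervals $(\gamma e_j,2\gamma^{-1/2}e_j]$ are disjoint. For one of them, $|X|$ falls in the interval on a set of measure at most $\gamma$. Fix this $j$, and put $y=x/e_j$, $(J,v)=(J_j,v^j)$ and $N=N_j$. Then $\|Ay\|\le\beta/e_j\le\gamma$.

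Put $a=\alpha/(2C_4)$ and assume $\gamma\le a$. Let $k$ be the first index with $e_k\le\alpha e_j$. By (12), $e_k\ge2ae_j$, so the part of $y$ outside $J_k$ has norm at least $a$. Its power is bounded by (11) and (12). Thus $y$ has three properties:

- (i) $\|y-v/\sqrt N\|\le2$.
- (ii) $|\{\gamma<|Y|\le2\gamma^{-1/2}\}|\le\gamma$.
- (iii) The restriction of $y$ to the frames where its power is at most $C_3\alpha^{2+\nu}/N$ has norm at least $a$.

Call any $y$ with these properties a *candidate* for the sketch $(J,v)$. This notion does not involve $A$. It remains to show that, with high probability, no candidate for any sketch has $\|Ay\|\le\gamma$.

*Step 3: $A'$ leaves a short list.* Fix a sketch, and let $E=\{|V|>\sqrt{N/\gamma}\}$. Since $v$ is nearly sparse, Chebyshev's inequality gives $|E|\le\omega+4\gamma$. By (i) and (ii), every candidate satisfies
$$|Y|\le\gamma\ \text{ outside }E,\text{ except on a set of measure at most }5\gamma. \tag{13}$$

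Put $\chi=1-\sqrt{\omega/r'}$ and $\mu=\chi/(8K)$. For a constant $D$, let $T$ be the set of $u$ in the unit ball such that $\operatorname{pw}(u)\le1/(DN)$ and
$$\|U1_{(E\cup E')^c}\|_2\le2\mu\quad\text{for some }E'\text{ with }|E'|\le10\gamma .$$
For $u\in T$ and $\tau=\gamma^{-1/4}$,
$$\langle f_c,u\rangle\le\|F_c1_E\|_2+\tau\sqrt{10\gamma}+\|(|F_c|-\tau)_+\|_2+2\mu\|F_c\|_2 .$$
Lemma 1 bounds each random term. For the first, use the threshold $0$ on $E$ and $\infty$ elsewhere. The expected supremum is at most
$$\sqrt{\omega+4\gamma}+\tau\sqrt{10\gamma}+e^{-\tau^2/2}+2\mu+\epsilon_L .$$

For small $\gamma$ and large $L$, Lemma 2 now gives $\mathbb E\sup_{T}(\|u\|-\|A'u\|)\le1-3\chi/4$. Choose $D$ so that $r'\chi^2D/32\ge C_2+1$. A deviation of $\chi/4$ then has probability at most $e^{-(C_2+1)N}$. By (4), with high probability, for all sketches,
$$\|A'u\|\ge\|u\|-1+\chi/2\qquad(u\in T). \tag{14}$$

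Fix an $A'$ of norm at most $K$ that satisfies (14). Let $\mathcal L$ be the set of candidates for $(J,v)$ with $\|A'y\|\le K\gamma$. Put $\delta=a/(8K)$, and take $\gamma\le\mu\delta/2$.

Suppose $y,y'\in\mathcal L$ and $\|y-y'\|\ge\delta$, and let $w=(y-y')/\|y-y'\|$. Then $\|A'w\|\le K\mu$. By (13), $|W|\le\mu$ outside $E\cup E'$ for some $E'$ with $|E'|\le10\gamma$. Write $w=w^\sharp+u$, where $w^\sharp$ keeps the frames of power greater than $1/(DN)$. These frames have total length at most $DN$.

If $\|w^\sharp\|\le\mu$, then $u\in T$, and (14) yields
$$\chi/2-\mu\le\|A'u\|\le2K\mu=\chi/4,$$
which is false. Hence $\|w^\sharp\|>\mu$.

For every set $J'$ of frames with $N_{J'}\le DN$, take a $\frac12$-net of the unit sphere on those frames. Let $\mathcal D$ be the union of these nets. By (4) there are at most $e^{DN}$ such sets $J'$, so $\mathcal D$ has at most $(5e)^{DN}$ elements. With $\|z\|_*=\max_{\phi\in\mathcal D}|\langle\phi,z\rangle|$, we have shown that
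$$\|y-y'\|_*\ge\tfrac\mu2\|y-y'\|\qquad\text{if }y,y'\in\mathcal L,\ \|y-y'\|\ge\delta. \tag{15}$$

We cover $\mathcal L$ by a greedy form of the dual Sudakov argument. Take a subset of diameter at most $d$, where $d\ge2\delta$, and a point $y_0$ in it. Given $y$ in the subset, start from $z=y-y_0$. While $\|z\|_*>\mu d/10$, subtract $\pm(\mu d/10)\phi$ for a maximizing $\phi$, with the sign of $\langle\phi,z\rangle$. Each move lowers $\|z\|^2$ by at least $(\mu d/10)^2$, so there are at most $100/\mu^2$ moves.

Two points with the same moves satisfy $\|y-y'\|_*\le\mu d/5$, and hence $\|y-y'\|\le d/2$ by (15). The subset therefore splits into at most $e^{C_5N}$ parts of diameter at most $d/2$. By (i), $\mathcal L$ has diameter at most $4$. Iterating, we split $\mathcal L$ into at most $e^{C_6N\log(1/\alpha)}$ parts of diameter at most $2\delta$.

*Step 4: $A''$ rejects the list.* Choose one representative $y$ from each part. These are independent of $A''$. Let $u$ be the restriction of $y$ described in (iii), normalized to unit norm. Then
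$$\|A''y\|\ge a\|A''u\|,\qquad\operatorname{pw}(u)\le4C_3C_4^2\alpha^\nu/N,\qquad\mathbb E\sup_{\|c\|\le1}\langle f_c,u\rangle\le L^{-1/2}.$$
For large $L$, Lemma 2 with $T=\{u\}$ gives
$$\mathbb P(\|A''y\|<a/2)\le\exp(-\alpha^{-\nu}N/C_7).$$

Fix $\alpha$ so that $\alpha^{-\nu}/C_7\ge C_2+1+C_6\log(1/\alpha)$. By (4), with high probability all representatives of all sketches have $\|A''y\|\ge a/2$. Every $y\in\mathcal L$ then satisfies
$$\|A''y\|\ge a/2-2K\delta=a/4>K\gamma .$$
A candidate with $\|Ay\|\le\gamma$ would lie in $\mathcal L$ and have $\|A''y\|\le K\gamma$. So there is no such candidate. ∎

If $r>2\Omega$ and $x\in\mathcal M_\Omega$ is sampled with error at most $\eta$, then every member of $\mathcal M_\Omega$ that fits the data within $\eta$ lies within $2\eta/\beta(2\Omega,r)$ of $x$. For the model of [3], this gives stability at every rate above $4NB$. The constant does not deteriorate as the same total bandwidth is divided among more bands.

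### C. Lower Bounds

**Theorem 4 (Necessity).** If a sampler of rate at most $r$ satisfies (1), then $r\ge\omega$. If also $\omega<1/2$, then
$$r\ge\frac{\omega\log(1/(2\omega))}{96\,\kappa\log(1+16\kappa)} .$$

**Proof.** Normalize $\beta=1$. The sequences on $[-n,n]$ contain a subspace of dimension $2n(\omega-o(1))$ whose unit vectors have $o(1)$ energy outside $[-\omega/2,\omega/2]$ [19]. The low-rank approximation of $A$ must be injective on this subspace. Hence $r\ge\omega$.

For the second bound, we reduce to the usual packing argument. Let $\varphi[k]=(1-|k|/n)_+$. Then $\|\varphi\|^2\ge2n/3$, and the transform of $\varphi$ is at most $1/(4n\theta^2)$. Put $Q=\lfloor n/(6\kappa)\rfloor$, and let $\varphi_l$ be the part of $\varphi$ with spectrum in $\{l\le2Q|\theta|<l+1\}$. For $l\ge1$ we have $\|\varphi_l\|\le Q^{3/2}/(nl^2)$, so
$$\sum_{l\ge1}\|\varphi_l\|\le\|\varphi\|/(4\kappa).$$

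Let $s=\lfloor\omega Q/4\rfloor$. For a real unit vector $(a_j)_{1\le j<Q/2}$ with at most $2s$ nonzero entries, put $p[k]=\sqrt2\sum_ja_j\cos(2\pi jk/Q)$. The translates of the spectrum of $\varphi_l$ by multiples of $1/Q$ are essentially disjoint. Hence $\varphi_lp\in\mathcal M_\omega$ and $\|\varphi_lp\|=\|\varphi_l\|$. Applying (1) to each piece gives
$$\tfrac12\|\varphi\|\le\|A(\varphi p)\|\le\tfrac54\kappa\|\varphi\|,\qquad\|\varphi p\|\le\tfrac54\|\varphi\| .$$
Replace $A$ by its low-rank approximation with $\varepsilon\le1/5$. We obtain a linear map of $a$, of rank at most $2n(r+\varepsilon)$, whose gain on $2s$-sparse vectors lies in $[1/4,2\kappa]$.

A set of $Q'$ indices has at least $(Q'/(4s))^{s/2}$ subsets of size $s$ with pairwise intersections smaller than $s/2$ [20, Lemma 10.12]. Here $Q'=\lfloor(Q-1)/2\rfloor$. The normalized indicators of these subsets are $1$-separated, so a volume comparison gives
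$$(Q'/(4s))^{s/2}\le(1+16\kappa)^{2n(r+\varepsilon)} .$$
Take logarithms, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## V. Two-Level Mixing Waveforms

The mixers of [3] are driven by signs. The same is possible here, with a chip rate that is a fixed multiple of $f_{\rm NYQ}$.

**Proposition 5.** For $0<r<1$ and $\varepsilon>0$ there are an amplitude $\Theta$ and an integer $q$ with the following property. With high probability, the Gaussian waveforms can be replaced by waveforms with values $\pm\Theta$ and $q^3$ chips per Nyquist interval, changing $A$ by at most $\varepsilon$ in operator norm.

**Proof.** First clip each entry $g$ to $\bar g\in[-\Theta,\Theta]$. By Latała's bound [21], the matrix of clipping errors in frame $b$ has expected norm at most $C\sqrt{L_b}\,(\mathbb E|g-\bar g|^4)^{1/4}$. Its norm is a $1$-Lipschitz function of $G_b$. For large $\Theta$, clipping therefore changes $A$ by at most $\varepsilon/2$ with high probability.

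Next give each chip an independent value $\pm\Theta$ with mean $\bar g$. The rounding errors form an $m_b\times q^3L_b$ matrix with independent centered entries bounded by $2\Theta$. On a fixed subspace of dimension $d\ge L_b$, its norm is at most $C\Theta\sqrt d$, except with probability $2e^{-d}$ [14].

This matrix acts on the vector of chip integrals of $\tilde x$. Split $\tilde x$ into its averages over intervals of length $1/q$ and a remainder. The averages contribute a vector of norm at most $q^{-3/2}\|\tilde x\|_b$ in a fixed subspace of dimension $qL_b$, where $\|\cdot\|_b$ is the $L^2$ norm over the frame. By the Poincaré inequality, the remainder contributes a vector of norm at most $q^{-5/2}\|\tilde x'\|_b$. The output error in frame $b$ is thus at most
$$\frac{C\Theta}{q\sqrt r}\big(\|\tilde x\|_b+\|\tilde x'\|_b\big).$$
Sum the squares over $b$, use $\|\tilde x'\|\le\pi\|\tilde x\|\le\pi^2\|x\|/2$, and take $q$ large. ∎

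Inequality (7) tolerates a small change in operator norm, so Theorems 1 and 2 hold for these waveforms. Theorem 3 holds with its constants changed by at most a factor of two.

## VI. Conclusions

The measure of the occupied spectrum suffices as a notion of sparsity for bandlimited analog signals. With mixers and slowly growing frames, uniform stability is possible at every rate above $2\Omega$. Restricted isometry and convex recovery are possible at a rate of order $\Omega\log(f_{\rm NYQ}/\Omega)$. These match the finite-dimensional thresholds, without any assumption on the shape of the support.

The price is a front end whose frame length and channel count are unbounded in time. Section II-B shows that some growth is unavoidable for frame-based samplers, but we have not optimized the exponent three or the initial length $L$. Our constant $\beta$ is far too small to guide a design. The program of Theorem 2 is infinite-dimensional, and its computation from finitely many samples is not addressed here.
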